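# On the Over-Specification Needed to Train a Single Quadratic Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth-2 networks with the squared activation can be trained to accuracy $\epsilon$ in polynomial time if the learner may use $O(1/\epsilon)$ neurons for a target of constant size. We show that polynomial over-specification is necessary, already for a target with one hidden neuron. It is NP-hard to fit noiseless labels $(w^\top x)^2$ to accuracy $\epsilon$ with $\epsilon^{-c}$ quadratic neurons, for an absolute constant $c>0$. Extra depth and other activation functions do not remove the obstacle. When one quadratic neuron and a linear term separate the data with inverse-polynomial margin, it is hard to do noticeably better than random guessing with any network whose first layer has $d^c$ neurons. The proofs are elementary and do not use the PCP theorem.

## 1 Introduction

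Neural networks are often easier to train when they are much larger than the task requires. Livni, Shalev-Shwartz and Shamir [12] call this *over-specification*, and they give a setting in which it yields a provable guarantee. They consider the depth-2 polynomial networks

$$\mathcal P_{2,k}=\Big\{x\mapsto b+w_0^\top x+\sum_{i=1}^k\alpha_i(w_i^\top x)^2\;:\;|\alpha_i|\le1,\ \|w_i\|_2=1\text{ for }i\ge1\Big\}.$$

Suppose the examples lie in the unit ball of $\mathbb R^d$, and let $R(f)=\frac1m\sum_i(f(x_i)-y_i)^2$. By Theorem 6 of [12], the greedy algorithm GECO efficiently finds a depth-2 network $f$ with $O(k^2/\epsilon)$ neurons such that

$$R(f)\le\min_{f^*\in\mathcal P_{2,k}}R(f^*)+\epsilon.\tag{1}$$

Even for $k=1$, the size of this network is polynomial in $1/\epsilon$. We ask whether an efficient learner has to pay this price. There are three natural ways to try to avoid it:

1. *A better algorithm*, which might need only $\mathrm{polylog}(d/\epsilon)$ quadratic neurons.
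2. *A different architecture*, which extracts a few linear features and processes them with more layers or other activation functions.
3. *A weaker goal*, such as predicting the sign of the label slightly better than chance.

Earlier hardness results leave these options open. Hardness of unrestricted improper learning, as in [11], cannot hold for $\mathcal P_{2,1}$, since this class is efficiently learnable. Results such as [2, 15] fix the architecture. Alekhnovich et al. [1] allow a polynomially larger hypothesis, but their target grows with the dimension and their top gate is fixed. The closest result we know is due to Khot and Saket [10]. They show that, unless NP = RP, an intersection of two halfspaces cannot be weakly learned by a function of any *constant* number of halfspaces.

We show that all three attempts fail:

- Data labeled exactly by one quadratic neuron is NP-hard to fit to accuracy $\epsilon$ with $(d/\epsilon)^c$ quadratic neurons. The learner's weights may have any sign and magnitude (Sec. 2).
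- For a target in $\mathcal P_{2,1}$ with margin about $\gamma=1/\mathrm{poly}(d)$, hardness extends to *arbitrary functions of $(d/\gamma)^c$ linear forms*, and to error $\frac12-o(1)$ (Sec. 3). This has two consequences:
  - For networks of polynomial size, the first-layer width needed to achieve (1) efficiently is $\epsilon^{-\Theta(1)}$.
  - The same hardness holds for an $\ell_1$-regularized sigmoidal target with two hidden neurons.

To our knowledge, these are the first NP-hardness results for weakly learning a network of constant size by networks with a polynomially wide first layer and arbitrary depth. Our constant $c$ is small, and we do not determine the optimal exponent.

Throughout, $\varphi$ is a 3-CNF formula with $n$ variables and at most $n$ clauses, each on three distinct variables. Satisfiability of such formulas is NP-hard, by padding. Norms are Euclidean, and matrices carry the Frobenius inner product.

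## 2 Moderately Over-Specified Polynomial Networks Are Hard to Train

The quadratic part of a depth-2 network with $r$ hidden neurons is a symmetric matrix of rank at most $r$. Our first theorem is therefore stated for matrices.

**Theorem 1.** *Given $\varphi$ and an integer $r\ge1$, one can compute in time $\mathrm{poly}(n,r)$ vectors $x_1,\dots,x_m\in\{0,\pm1,\pm2\}^N$ with the following properties. Here $n\le N=O(n^{38}r^{18})$, the vector $x_1$ is a standard basis vector, and $\eta=N^{-5}$.*

1. *If $\varphi$ is satisfiable, then some $w\in\{0,1\}^N$ has $(w^\top x_i)^2=1$ for all $i$.*
2. *If $\varphi$ is unsatisfiable, then every real symmetric matrix $M$ with $|x_i^\top Mx_i-1|\le\eta$ for all $i$ has at least $r$ eigenvalues of absolute value at least $\eta$.*

After rescaling, this rules out the first option.

**Corollary 1.** *There is $c>0$ for which the following is NP-hard. Given a sample in the unit ball of $\mathbb R^d$ and $\epsilon\ge1/\mathrm{poly}(d)$, distinguish between these cases:*

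1. *There is $w$ with $\|w\|\le1$ and $y_i=(w^\top x_i)^2$ for all $i$.*
2. *Every depth-2 polynomial network with at most $(d/\epsilon)^c$ hidden neurons has $R(f)>\epsilon$. Its weights, bias and linear term are unrestricted.*

Finding $w$ itself is the phase retrieval problem, which is known to be NP-hard [4]. Allowing both higher rank and some error has been studied for matrix completion by Hardt et al. [9] and by Chawin and Haviv [3]. In their NP-hardness results, the excluded rank is bounded by a function of the promised rank. Guruswami, Ren and Tang [7] consider exact rank in matrix spaces over fixed finite fields of characteristic two. They obtain a gap of $1$ versus $N^{\Omega(1/\log\log N)}$, assuming that NP has no subexponential algorithms. Theorem 1 gives a polynomial gap over the reals, starting from rank one, and it tolerates inverse-polynomial error. This tolerance is what makes a comparison with (1) possible.

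The proof encodes an assignment as a polynomial over a finite field. For each pair of field elements and each clause, a flow in a layered graph evaluates the polynomial at the two elements and checks the clause. If $M$ has few large eigenvalues, then all these flows together use only a short list of values at each field element. For a suitable pair, we show that paths respecting the lists lift to a small set of assignments, on which evaluation is injective. The assignments found for different clauses must then coincide. Details are in the appendix.

Indexing a matrix by local events is the usual moment-matrix construction, also used in [7]. Encoding the witness to obtain a polynomial gap without PCPs goes back at least to Umans [14]. Short lists of Reed–Solomon values also appear in the hardness proof for the closest vector problem in [13], where they are decoded through power sums. The counting step in our lifting lemma is the Johnson bound for list recovery.

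## 3 Changing the Depth and the Activation Function

Call the number of neurons that are directly connected to the input the *input width* of a network. For a layered network this is the size of the first hidden layer, and for $\mathcal P_{2,k}$ it is at most $k+1$. Whatever its depth and activations, a network of input width $r$ computes a function $g(Ax)$ with $A\in\mathbb R^{r\times d}$.

### 3.1 Arbitrary Networks

**Theorem 2.** *Given $\varphi$ and $r$, one can compute in time $\mathrm{poly}(n,r)$ a number $\gamma\ge1/\mathrm{poly}(n,r)$ and a description of a distribution $D$ over pairs $(x,y)$. The label $y\in\{\pm1\}$ is uniform, and $x$ lies in the unit ball of $\mathbb R^d$, where $n\le d=O(n^{76}r^{36})$. The following hold.*

1. *If $\varphi$ is satisfiable, there is $f^*(x)=v_0^\top x-(v_1^\top x)^2\in\mathcal P_{2,1}$, with $\|v_0\|,\|v_1\|\le1$, such that $|f^*(x)-\gamma y|\le\gamma/4$ on the support of $D$.*
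2. *If $\varphi$ is unsatisfiable, then for every $A\in\mathbb R^{r\times d}$ and every measurable $g:\mathbb R^r\to\{\pm1\}$,*
$$\mathbb P_{(x,y)\sim D}\,[g(Ax)\ne y]\ge\frac12-\frac1r.$$

The description of $D$ is a quadratic map with rational coefficients, applied to independent uniform random variables. Taking $r$ to be a large power of $n$ gives $r\ge d^{1/37}$.

The examples lie near a quadratic surface on which $f^*$ vanishes, and the label is encoded by a small displacement from this surface. When $\varphi$ is unsatisfiable, Theorem 1 implies that $r$ linear forms cannot tell this displacement from a small movement along the surface. Hiding a label in a small displacement is an idea used in [10]. The construction also resembles witness encryption [5], which Hair and Sahai [8] connect to rank gaps. Here the adversary is limited in the number of linear forms it sees. The proof is in the appendix.

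### 3.2 Training Time

Any finite sample can be memorized by a large enough network that reads a single linear form. A statement about training sets therefore needs a bound on the total size. Any polynomial bound will do.

**Corollary 2.** *There is $c>0$ such that, for every constant $B$, the following is NP-hard under randomized reductions. We are given a sample in the unit ball of $\mathbb R^d$ with labels $\pm1$, and a number $\gamma\ge1/\mathrm{poly}(d)$. With $r=(d/\gamma)^c$, distinguish between these cases:*

1. *Some $f^*\in\mathcal P_{2,1}$ has $|f^*(x_i)-\gamma y_i|\le\gamma/4$ for all $i$.*
2. *Every network of input width at most $r$ and size at most $(d/\gamma)^B$ misclassifies at least a $\frac12-\frac3r$ fraction of the sample. The network may have any depth, any real weights, and any mixture of linear, threshold, ReLU and squared activations.*

To compare with GECO, replace each label $y_i$ by $\gamma y_i$ and let $\epsilon=\gamma^2/4$. In the first case, any $f$ satisfying (1) has $R(f)\le5\gamma^2/16$. In the second case, each sign error costs at least $\gamma^2$, so for large $d$ all the networks described have $R(f)\ge\gamma^2/3$.

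Now consider a polynomial-time algorithm that achieves (1) for $k=1$ with efficiently evaluable networks of this kind, of size $\mathrm{poly}(d,1/\epsilon)$. Unless NP = RP, it needs input width more than $\epsilon^{-c/2}$ on some samples. GECO achieves input width $O(1/\epsilon)$. Thus polynomial over-specification is both necessary and sufficient.

Finally, the target need not be a polynomial network. Let $\sigma(t)=1/(1+e^{-t})$.

**Corollary 3.** *In the first case of Theorem 2 and of Corollary 2, one may also require that a sigmoidal network $F$ satisfies $yF(x)\ge\Omega(\gamma^3/d^2)$ on all examples. This network has two hidden neurons and a linear output neuron. The weights and bias of each neuron have $\ell_1$ norm at most $3$.*

## References

[1] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans and T. Pitassi. The complexity of properly learning simple concept classes. *JCSS*, 2008.

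[2] A. Blum and R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 1992.

[3] D. Chawin and I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440.

[4] M. Fickus, D. Mixon, A. Nelson and Y. Wang. Phase retrieval from very few measurements. *Linear Algebra Appl.*, 2014.

[5] S. Garg, C. Gentry, A. Sahai and B. Waters. Witness encryption and its applications. *STOC*, 2013.

[6] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[7] V. Guruswami, X. Ren and S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545.

[8] I. Hair and A. Sahai. Witness encryption via prime-order generic groups. arXiv:2609.18275.

[9] M. Hardt, R. Meka, P. Raghavendra and B. Weitz. Computational limits for matrix completion. *COLT*, 2014.

[10] S. Khot and R. Saket. On the hardness of learning intersections of two halfspaces. *JCSS*, 2011.

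[11] A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *FOCS*, 2006.

[12] R. Livni, S. Shalev-Shwartz and O. Shamir. On the computational efficiency of training neural networks. *NIPS*, 2014. arXiv:1410.1141.

[13] OpenAI. Ten advances in mathematics and theoretical computer science (the part on the closest vector problem). Preprint, 2026.

[14] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.

[15] V. Vu. On the infeasibility of training neural networks with small mean-squared error. *IEEE Trans. Inf. Theory*, 1998.

## A Proofs

### A.1 Proof of Theorem 1

We first prove the lifting lemma, then construct the vectors, and then analyze unsatisfiable formulas.

Let $K$ be a field of characteristic two with $q$ elements. For $s\in\mathbb F_2^n$ and $p\in K$, write $s(p)=\sum_{j=1}^ns_jp^{j-1}$. For a pair $P=(p,p')$, write $s(P)=(s(p),s(p'))$. These maps are additive in $s$. Two distinct strings agree at fewer than $n$ points $p$.

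**Lemma 1.** *Let $L\ge1$ and $q\ge128n^3L^3$. For each $p\in K$, let $\mathcal L_p\subseteq K$ have at most $L$ elements. Then there are a pair $P=(p,p')$ with $p\ne p'$ and a set $G\subseteq\mathbb F_2^n$ containing $0$ such that:*

1. *The map $s\mapsto s(P)$ is injective on $G$.*
2. *If $t$ differs from an element of $G$ in one coordinate and $t(P)\in\mathcal L_p\times\mathcal L_{p'}$, then $t\in G$.*

*Proof.* Let $\alpha=1/(8nL)$. Call $s$ *popular* if $s(p)\in\mathcal L_p$ for at least $\alpha q$ points $p$. Let $k$ be the number of popular strings, and let $k_{p,a}$ be the number of them with $s(p)=a$. Then

$$S:=\sum_p\sum_{a\in\mathcal L_p}k_{p,a}\ge\alpha qk,\qquad\sum_p\sum_{a\in\mathcal L_p}k_{p,a}^2\le S+nk^2.$$

By Cauchy–Schwarz,

$$S^2\le qL(S+nk^2)\le qLS+\frac{Ln}{\alpha^2q}S^2\le qLS+\frac{S^2}2.$$

Hence $S\le2qL$ and $k\le2L/\alpha=16nL^2$. Let $G$ consist of $0$ and the popular strings, so that $|G|\le17nL^2$.

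Choose $p,p'$ independently and uniformly. A string outside $G$ has its values in both lists with probability at most $\alpha^2$. So the second property fails with probability at most $n|G|\alpha^2\le17/64$. The first fails with probability at most $\frac12|G|^2(n/q)^2<1/100$. Also, $p=p'$ has probability at most $1/128$. These probabilities sum to less than one. ∎

#### A.1.1 The construction

Let $L=(n+1)r$, and let $q$ be the smallest power of two with $q\ge128n^3L^3$. Write $\mathbf 1_i$ for the $i$-th unit vector of $\mathbb F_2^n$. Write $s^{\le i}$ for $s$ with all coordinates after the $i$-th set to zero.

A *test* is a tuple $T=(P,z,C,\beta)$. Here $P$ is a pair of distinct elements of $K$, $z\in K^2$, $C$ is a clause, and $\beta$ is one of the seven satisfying assignments to the variables of $C$.

Each test has its own directed graph. The vertices are the pairs $(i,u)$ with $0\le i\le n$ and $u\in K^2$. For $1\le i\le n$, $u\in K^2$ and $b\in\mathbb F_2$ there is an edge

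$$(i,u,b):\quad(i-1,u)\longrightarrow(i,\;u+b\,\mathbf 1_i(P)),$$

except that only $b=\beta_i$ is allowed when variable $i$ occurs in $C$. The source is $(0,0)$ and the sink is $(n,z)$.

The coordinates of $\mathbb R^N$ are indexed by the following formal statements about an assignment $s$.

| Index | Statement |
|---|---|
| $\star$ | always true |
| $V=(p,i,a)$, with $p,a\in K$ and $0\le i\le n$ | $s^{\le i}(p)=a$ |
| $(P,z)$ | $s(P)=z$ |
| a test $T=(P,z,C,\beta)$ | $s(P)=z$, and $s$ agrees with $\beta$ |
| an edge $E=(i,u,b)$ of a test $T$ | $T$ holds, $s^{\le i-1}(P)=u$, and $s_i=b$ |

Thus $N=O(n^2q^6)=O(n^{38}r^{18})$. We also have $N\ge28q^2$, $N\ge(n+1)q^2$ and $N\ge r$.

Suppose $s$ satisfies $\varphi$, and let $w\in\{0,1\}^N$ list the truth values of the statements. Then $w$ satisfies the linear relations

$$\sum_zw_{(P,z)}=w_\star\quad\text{for all }P,\tag{2}$$

$$\sum_\beta w_{(P,z,C,\beta)}=w_{(P,z)}\quad\text{for all }P,z,C,\tag{3}$$

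and, for every test $T$ and every vertex $v$ of its graph,

$$\sum_{E\text{ leaving }v}w_E-\sum_{E\text{ entering }v}w_E=w_T\big(\mathbb 1[v=\text{source}]-\mathbb 1[v=\text{sink}]\big).\tag{4}$$

Indeed, if $T$ is false then so are all its edges. If $T$ is true, its true edges form a path from the source to the sink. We write each of these relations as $\ell^\top w=0$ with $\ell\in\{0,\pm1\}^N$.

Consider an edge $E$ of a test with pair $(p,p')$. If $(i,(a,a'))$ is an endpoint of $E$, we say that $E$ *reports* $a$ at $(p,i)$ and reports $a'$ at $(p',i)$. An edge reports at most one value at each location. If $E$ reports $a$ at $(p,i)$, then $E$ implies the statement $(p,i,a)$ and excludes $(p,i,\tilde a)$ for every $\tilde a\ne a$.

Write $e_I$ for the standard basis vector with index $I$. The list $x_1,\dots,x_m$ consists of:

- $x_1=e_\star$;
- $e_\star+\ell$ and $e_\star-\ell$, for each relation $\ell$;
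- $e_\star-2e_I$, for each index $I$;
- $e_\star-2(e_V-e_E)$, whenever $V=(p,i,a)$ and $E$ reports $a$ at $(p,i)$;
- $e_\star-2(e_V+e_E)$, whenever $V=(p,i,a)$ and $E$ reports another value at $(p,i)$.

The list can be computed in time $\mathrm{poly}(n,r)$. Each vector of the last three kinds has the form $e_\star-2v$ with $w^\top v\in\{0,1\}$. Hence $w^\top x_i=\pm1$ for all $i$, which proves the first part of the theorem.

#### A.1.2 Back to the proof of Theorem 1

Let $Q(x)=x^\top Mx$ satisfy $|Q(x_i)-1|\le\eta$ for all $i$. Suppose that $M$ has fewer than $r$ eigenvalues of absolute value at least $\eta$. We will show that $\varphi$ is satisfiable.

*Approximate relations.* Let $\mu=Me_\star$, so that $|\mu_\star-1|\le\eta$. Since $4\ell^\top\mu=Q(e_\star+\ell)-Q(e_\star-\ell)$, the vector $\mu$ satisfies each of (2)–(4) up to an error of $\eta$. Define

$$\Delta(v)=v^\top Mv-v^\top\mu=\tfrac14\big(Q(e_\star-2v)-Q(e_\star)\big).$$

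Then $|\Delta(v)|\le\eta/2$ whenever $e_\star-2v$ is in the list. Moreover,

$$\Delta(e_V+e_E)-\Delta(e_V)-\Delta(e_E)=2M_{VE},$$

$$\Delta(e_V)+\Delta(e_E)-\Delta(e_V-e_E)=2(M_{VE}-\mu_E).$$

So if $E$ reports $a$ at $(p,i)$, then for every $\tilde a\in K$,

$$\big|M_{(p,i,\tilde a),E}-\mathbb 1[\tilde a=a]\,\mu_E\big|\le\eta.\tag{5}$$

*Short lists.* Call an edge $E$, of any test, *heavy* if $|\mu_E|\ge N^{-3}$. Suppose heavy edges $E_1,\dots,E_r$ report distinct values $a_1,\dots,a_r$ at the same location $(p,i)$. Consider the submatrix of $M$ with rows $(p,i,a_j)$ and columns $E_j$. By (5), it is within $r\eta$ in spectral norm of $\mathrm{diag}(\mu_{E_1},\dots,\mu_{E_r})$. All its singular values are therefore at least $N^{-3}-N^{-4}\ge\eta$. The $r$-th largest singular value of $M$ is then at least $\eta$, contrary to our assumption.

Let $\mathcal L_p$ be the set of values reported by heavy edges at $(p,0),\dots,(p,n)$. We have shown that $|\mathcal L_p|\le L$. Fix $P=(p,p')$ and $G$ as given by Lemma 1.

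*A walk for each clause.* By (2), we can fix $z$ with $|\mu_{(P,z)}|\ge1/(2q^2)$. Let $C$ be any clause. By (3), some test $T=(P,z,C,\beta)$ has

$$|\mu_T|\ge\frac17\Big(\frac1{2q^2}-\eta\Big)\ge\frac1{28q^2}\ge\frac1N.$$

Let $X$ be the set of vertices of its graph that can be reached from the source along heavy edges, ignoring directions. Suppose the sink is not in $X$, and sum (4) over $X$. Edges inside $X$ cancel, and edges with exactly one endpoint in $X$ are not heavy. This gives

$$|\mu_T|\le N\cdot N^{-3}+N\eta<1/N,$$

a contradiction. So there is a walk from the source to the sink along heavy edges. It may traverse some of them backwards.

*Lifting the walk.* Follow the walk while maintaining a string $t\in\mathbb F_2^n$, initially $0$. Whenever an edge $(i,u,b)$ is traversed, in either direction, add $b\mathbf 1_i$ to $t$. Because $K$ has characteristic two, $t(P)$ always equals the second component of the current vertex.

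After each step the current vertex is an endpoint of a heavy edge, so $t(P)\in\mathcal L_p\times\mathcal L_{p'}$. Each step changes at most one coordinate of $t$. By the second part of Lemma 1, $t$ never leaves $G$.

Let $t_C\in G$ be the final string. It satisfies $t_C(P)=z$. For each $i$, the walk passes between layers $i-1$ and $i$ an odd number of times. If variable $i$ occurs in $C$, every such passage has $b=\beta_i$. Hence $t_C$ agrees with $\beta$ and satisfies $C$.

The pair $P$, the set $G$ and the value $z$ do not depend on $C$. By the first part of Lemma 1, all the strings $t_C$ are equal. Their common value satisfies $\varphi$. ∎

### A.2 Proof of Corollary 1

Apply Theorem 1 with $r=n+1$, and let $d=N$. The sample consists of $(0,0)$ and the $2m$ examples

$$\Big(\pm\frac{x_i}{2\sqrt N},\ \frac1{4N^2}\Big).$$

They lie in the unit ball. Let $\delta=\eta/(8N^2)$ and $\epsilon=\delta^2/(2m+1)$.

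If $\varphi$ is satisfiable, the weight vector $w/\sqrt N$ fits the sample exactly.

Suppose $\varphi$ is unsatisfiable and $f(x)=b+w_0^\top x+x^\top Mx$ has $R(f)\le\epsilon$, with $M$ symmetric. Then $f$ errs by at most $\delta$ on each example. Since $x^\top Mx=\frac12(f(x)+f(-x))-f(0)$, we get

$$|x_i^\top(NM)x_i-1|\le8N^2\delta=\eta.$$

So $M$ has rank more than $n$, and $f$ has more than $n$ hidden neurons. Finally, $d/\epsilon\le n^{1/c}$ for an absolute constant $c>0$. ∎

### A.3 Proof of Theorem 2

#### A.3.1 The distribution

Apply Theorem 1 with $2r$ in place of $r$, and write $e=x_1$. Let

$$W=\{M\in\mathbb R^{N\times N}:\ M=M^\top,\ \ x_i^\top Mx_i=e^\top Me\text{ for all }i\}.$$

Let $\Pi$ be the orthogonal projection onto $W$. It is rational and can be computed in polynomial time. Identify $\mathbb R^d$ with $\mathbb R^N\times\mathbb R^{N\times N}$, so that $\sqrt d\le2N$. Define

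$$\Phi(v)=\big(v,\Pi(vv^\top)\big),\qquad\zeta=\big(0,\Pi(ee^\top)\big).$$

We use the parameters

$$\kappa=\frac1{4r},\qquad H=\frac{24N^3}\kappa,\qquad\tau=\frac{\kappa\eta^2}{9N^2H},$$

$$\gamma_0=\frac{\kappa^3\tau^2}{24N^6},\qquad\rho=\frac{N\gamma_0}{\kappa\tau},\qquad\nu=\frac{\gamma_0}{24N^2}.$$

All of them and their inverses are at most $\mathrm{poly}(n,r)$, and $\rho\le1$.

Draw $y\in\{\pm1\}$, $a\in[-1,1]^N$, $h\in[-\rho,\rho]^N$ and $\xi\in[-\nu,\nu]^d$, uniformly and independently. Let

$$\bar x=\Phi(a+h)+y\gamma_0\zeta+\xi.$$

Then $\|\bar x\|\le2\sqrt N+4N+1\le8N$. The distribution $D$ is the law of $(\bar x/(8N),y)$, and $\gamma=\gamma_0/(64N^3)$.

#### A.3.2 Satisfiable formulas

Let $w$ be given by Theorem 1. Then $ww^\top\in W$ and $(w^\top e)^2=1$. Define

$$f(v,X)=\langle ww^\top,X\rangle-(w^\top v)^2.$$

Since $\Pi$ fixes $ww^\top$, we have $f(\Phi(v)+y\gamma_0\zeta)=y\gamma_0$ for all $v$. For $v=a+h$ we have $|w^\top v|\le2N$. Adding $\xi$ therefore changes $f$ by at most

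$$N^2\nu+4N^2\nu+N^2\nu^2\le6N^2\nu=\gamma_0/4.$$

Take $f^*(x)=f(8Nx)/(64N^3)$. It has the required form, with $v_0=(0,ww^\top/(8N^2))$ and $v_1=(w/\sqrt N,0)$.

#### A.3.3 Unsatisfiable formulas

Fix $A\in\mathbb R^{r\times d}$. The derivative of $\Phi$ at $a$ is $J_ah=(h,\Pi(ah^\top+ha^\top))$. The next lemma says that, as seen through $A$, the direction $\zeta$ is almost tangent to the surface.

**Lemma 2.** *With probability at least $1-\kappa$ over $a$, there are $h^*,\xi^*$ with $\|h^*\|\le1/\tau$, $\|\xi^*\|\le1/H$ and $A\zeta=A(J_ah^*+\xi^*)$.*

*Proof.* For $u=(\lambda,\Lambda)\in\mathbb R^d$, let $M_u=\Pi\Lambda\in W$. Then

$$\langle u,\zeta\rangle=e^\top M_ue,\qquad J_a^\top u=\lambda+2M_ua,\qquad\|J_a^\top u\|\le3N\|u\|.$$

Let $U$ be the row space of $A$, and let

$$\mathcal K=\{u\in U:\ \langle u,\zeta\rangle=1,\ \|u\|\le H\}.$$

Call $a$ *bad* if $\|J_a^\top u\|\le\tau$ for some $u\in\mathcal K$.

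Fix $u\in\mathcal K$. Then $x_i^\top M_ux_i=1$ for all $i$. By Theorem 1, $M_u$ has $2r$ orthonormal eigenvectors whose eigenvalues have absolute value at least $\eta$. Let $Y$ be the $2r\times N$ matrix with these rows. If $\|J_a^\top u\|\le2\tau$, then $Ya$ lies in a fixed cube of side $2\tau/\eta$.

By the Cauchy–Binet formula, the squares of the $2r\times2r$ minors of $Y$ sum to one. So one of these minors has absolute value at least $N^{-r}$. Conditioning on the coordinates of $a$ outside this minor gives

$$\mathbb P_a\big[\|J_a^\top u\|\le2\tau\big]\le2^{-2r}N^r(2\tau/\eta)^{2r}=(N\tau^2/\eta^2)^r.$$

Since $\dim U\le r$, the set $\mathcal K$ contains a $\tau/(3N)$-net of size at most $(9NH/\tau)^r$. If $a$ is bad, some point $u$ of the net has $\|J_a^\top u\|\le2\tau$. Hence

$$\mathbb P[a\text{ is bad}]\le(9N^2H\tau/\eta^2)^r=\kappa^r\le\kappa.$$

Suppose $a$ is not bad, and let $\Psi u=(J_a^\top u/\tau,\ u/H)$. Every $u\in U$ with $\langle u,\zeta\rangle=1$ has $\|\Psi u\|\ge1$. By homogeneity, $|\langle u,\zeta\rangle|\le\|\Psi u\|$ on $U$. So $\Psi u\mapsto\langle u,\zeta\rangle$ is a linear functional of norm at most one on $\Psi U$. It is represented by a vector $(h',\xi')$ of norm at most one. This means that

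$$\langle u,\zeta\rangle=\langle u,\ J_ah'/\tau+\xi'/H\rangle\quad\text{for all }u\in U.$$

Take $h^*=h'/\tau$ and $\xi^*=\xi'/H$. ∎

We will use the following bound. Translating the uniform distribution on $[-t,t]^k$ by a vector $v$ changes it in total variation by at most $\|v\|_1/(2t)\le\sqrt k\|v\|/(2t)$.

Condition on $y$ and on a value of $a$ for which the conclusion of Lemma 2 holds. We have

$$\bar x=\Phi(a)+J_ah+y\gamma_0\zeta+\xi+\big(0,\Pi(hh^\top)\big).$$

The last term has norm at most $N\rho^2$, and given $h$ it is a translation of $\xi$. Deleting it changes the law of $\bar x$ by at most $N^2\rho^2/\nu=\kappa$. After the deletion, the image under $A$ equals

$$A\Big(\Phi(a)+J_a(h+y\gamma_0h^*)+(\xi+y\gamma_0\xi^*)\Big).$$

The vectors $h^*,\xi^*$ do not depend on $h$ or $\xi$. Removing the two translations therefore changes the law by at most

$$\frac{N\gamma_0}{\tau\rho}+\frac{N\gamma_0}{H\nu}=2\kappa.$$

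Now average over $a$. For each value of $y$, the conditional law of $A\bar x$ is within $4\kappa$ of the law of $A(\Phi(a)+J_ah+\xi)$, which does not depend on $y$. The two conditional laws are thus within $8\kappa$ of each other. Since $y$ is uniform, every function of $A\bar x$ errs with probability at least $\frac12-4\kappa=\frac12-\frac1r$. ∎

### A.4 Proof of Corollary 2

Apply Theorem 2 with $n$ in place of $r$. Then $(d/\gamma)^c\le n$ for an absolute constant $c>0$. Let $S=\lceil(d/\gamma)^B\rceil$. We first discretize $D$ and then sample from it.

Let $\delta=2^{-b}$. Round each coordinate of $a$, $h/\rho$ and $\xi/\nu$ down to a multiple of $\delta$, and call the resulting distribution $\tilde D$. It can be sampled exactly in time $\mathrm{poly}(n,b)$. Its support is contained in that of $D$, so a satisfiable formula always yields the first case.

Let $\varphi$ be unsatisfiable. Fix a network of size at most $S$ and input width at most $n$. We compare its errors under $D$ and $\tilde D$.

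Rounding $a$ and $h$ moves $\Phi(a+h)$ by at most $10N\delta$. While $\xi$ is still continuous, this changes the law of the labeled example by at most $10N^2\delta/\nu$ in total variation.

Next, consider the network along any line. Process its neurons in order, and then the final sign. Between the breakpoints found so far, the input to the next operation is a polynomial of degree at most $2^S$. That operation thus adds at most $2^S$ breakpoints in each interval. So the prediction along the line is constant between at most $2^{(S+1)^2}$ breakpoints.

Round the coordinates of $\xi/\nu$ one at a time. Given all other variables, the current coordinate is uniform on $[-1,1]$. Rounding it changes the prediction only if it is within $\delta$ of a breakpoint. Altogether, the prediction changes with probability at most $d\,2^{(S+1)^2}\delta$.

Choose $b=\mathrm{poly}(n)$ so that the two effects sum to at most $1/n$. Then every such network has error at least $\frac12-\frac2n$ under $\tilde D$.

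By [6], a class with $k$ real parameters, whose members can be evaluated with $t$ arithmetic operations and comparisons, has VC dimension $O(kt)$. For our networks $k,t=O(S(d+S))$, where the choice of each activation is treated as a parameter. By uniform convergence, a sample of size $\mathrm{poly}(n)$ from $\tilde D$ has the following property with probability at least $2/3$: every such network has training error at least $\frac12-\frac3n$. This gives the second case. ∎

### A.5 Proof of Corollary 3

Write $u=v_0^\top x$ and $t=v_1^\top x$, so that $f^*=u-t^2$ and $|u|,|t|\le1$. For $0<\delta\le1$, define

$$F(x)=\sigma(\ln3+\delta t)+\frac34\,\sigma\Big(\frac{\delta^2u}4-\delta t\Big)-\frac98.$$

Taylor's theorem gives

$$\sigma(\ln3+s)=\tfrac34+\tfrac3{16}s-\tfrac3{64}s^2+O(|s|^3),\qquad\sigma(s)=\tfrac12+\tfrac14s+O(|s|^3).$$

Hence $F(x)=\frac3{64}\delta^2f^*(x)+O(\delta^3)$ on the unit ball, with an absolute implied constant.

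Take $\delta=c_0\gamma/d$ for a small absolute constant $c_0>0$. Since $yf^*(x)\ge3\gamma/4$, we get $yF(x)\ge\delta^2\gamma/32$. The weights and bias of each hidden neuron have $\ell_1$ norm at most $\ln3+2\delta\sqrt d\le3$. For the output neuron this norm is $23/8$. ∎
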